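# A Dichotomy for HyperPCTL Model Checking on Fixed Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** HyperPCTL model checking for Markov decision processes (MDPs) is undecidable when quantifiers range over probabilistic schedulers with memory. We determine exactly which finite MDPs with rational transition probabilities are responsible. If the part of an MDP that is reachable from a cycle is bisimilar to a Markov chain, then all HyperPCTL formulas can be decided on it. On *every* other MDP, with only the formula as input, model checking is equivalent to truth in second-order arithmetic, and it is $\Sigma^1_k$-complete for $k$ alternating blocks of scheduler quantifiers that start existentially. The two cases can be told apart in polynomial time. For finite-memory probabilistic schedulers the boundary is the same, and the complexity of each alternation level drops by exactly one. We also show that, on a fixed MDP with two states, the existence of schedulers satisfying one linear inequality between unnested reachability probabilities of the self-composition is $\Sigma^1_1$-complete.

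## 1 Introduction

*Hyperproperties* [7] are requirements that relate several executions of a system. In a probabilistic system, such a requirement may say that the distribution of a public output does not depend on a secret. The logic HyperPCTL [2] expresses requirements of this kind for Markov chains. Ábrahám, Bartocci, Bonakdarpour and Dobe [1, 9] extended it to Markov decision processes (MDPs) by adding quantifiers over schedulers. Their main theorem states that the resulting model checking problem is undecidable.

Their proof turns an arbitrary probabilistic Büchi automaton into an MDP. It therefore does not tell the owner of a particular model whether that model can be checked. Consider the following MDP $\mathcal M_2$, which appears without labels as an introductory example in [1].

| state | label | transitions (each with probability 1) |
|---|---|---|
| $s_0$ | $\emptyset$ | $\alpha$ leads to $s_1$; $\beta$ leads to $s_0$ |
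| $s_1$ | $\{a\}$ | $\alpha$ leads to $s_1$ |

A scheduler for $\mathcal M_2$ only decides when to leave $s_0$. Nevertheless, we shall see that model checking on $\mathcal M_2$ alone is as hard as model checking on all MDPs together.

Our contributions are as follows. We say that an MDP has a *late choice* if its part reachable from a cycle is not bisimilar to a Markov chain. Throughout, MDPs are finite with rational transition probabilities, and schedulers may randomize.

- On MDPs without a late choice, the whole logic is decidable. On each fixed MDP with a late choice, model checking is equivalent to truth in second-order arithmetic, and scheduler alternation matches the analytical hierarchy level by level. The criterion can be tested in polynomial time (Theorem 1).
- On $\mathcal M_2$, $\Sigma^1_1$-hardness needs neither nested probability operators nor products of probabilities. One linear inequality between reachability probabilities of the self-composition suffices (Theorem 2).
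- The dichotomy persists for finite-memory schedulers, where each alternation level is exactly one level easier (Theorem 3).

The closest earlier lower bounds take the MDP as part of the input. Dimitrova, Finkbeiner and Torfah [8] proved undecidability for the related logic PHL. Pontiggia et al. [17] proved it for a single probability constraint on an LTL formula over several executions. Brázdil, Brožek, Forejt and Kučera [6] showed that scheduler synthesis for PCTL is $\Sigma^1_1$-hard, and undecidable for finite-memory schedulers. Thus $\Sigma^1_1$-hardness of HyperPCTL for *varying* MDPs was already known. Bordais, Busatto-Gaston, Guha and Raskin [5] obtained $\Sigma^1_1$-hardness by comparing bounded-horizon probabilities under an always operator, and we use this idea too. The new difficulty in Theorem 1 is that we cannot design the MDP: its graph, probabilities and labels are all given. Equivalence with second-order arithmetic is known for non-probabilistic hyperlogics such as asynchronous HyperLTL [18].

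On the positive side, Gerlach et al. [10, 11] decide, on all MDPs, whether there are schedulers satisfying a linear inequality between reachability probabilities, provided that each probability concerns one execution. Theorem 2 shows that this proviso cannot be dropped, even for two states.

*Organization.* Section 2 fixes notation. Section 3 presents the dichotomy, and Section 4 applies it. Section 5 treats finite-memory schedulers, and Section 6 concludes. The theorems are proved in the Appendix.

## 2 Preliminaries

### 2.1 Markov models

**Definition 1.** An *MDP* $\mathcal M=(S,\mathit{Act},\mathbf P,\mathsf{AP},L)$ consists of finite sets of states, actions and atomic propositions, a labeling $L:S\to2^{\mathsf{AP}}$, and rational transition probabilities $\mathbf P(s,\alpha,s')$. Each state $s$ has a nonempty set $\mathit{Act}(s)$ of enabled actions, and $\mathbf P(s,\alpha,\cdot)$ is a distribution for each $\alpha\in\mathit{Act}(s)$. ∎

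We write $\mathbf P(s,\alpha,C)=\sum_{s'\in C}\mathbf P(s,\alpha,s')$. A *history* is a sequence $h=s_0\dots s_m$ in which each step has positive probability under some enabled action. Its length is $|h|=m$, and $\mathit{last}(h)=s_m$. A *cycle* is a history of positive length that ends in its first state.

**Definition 2.** A *scheduler* has a countable set of modes. The initial mode is a function of the initial state. The current mode and state determine the next mode and a distribution, with arbitrary real probabilities, over the enabled actions. The scheduler is *finite-memory* if it has finitely many modes. ∎

A scheduler $\sigma$ assigns a distribution $\sigma(h)$ on $\mathit{Act}(\mathit{last}(h))$ to each history $h$. Every such assignment comes from a scheduler that stores the past in its mode. The discrete-time Markov chain (DTMC) $\mathcal M^\sigma$ has the histories as states. It labels $h$ by $L(\mathit{last}(h))$ and moves from $h$ to $hs$ with probability $\sum_\alpha\sigma(h)(\alpha)\,\mathbf P(\mathit{last}(h),\alpha,s)$. A *$\sigma$-history* is a history that is reached from its first state with positive probability in $\mathcal M^\sigma$.

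### 2.2 HyperPCTL

Following [1], a formula consists of scheduler quantifiers $\exists\hat\sigma$, $\forall\hat\sigma$, then state quantifiers $\exists\hat s(\hat\sigma)$, $\forall\hat s(\hat\sigma)$, and then a quantifier-free formula $\varphi$:

$$\varphi::=\mathtt{true}\mid a_{\hat s}\mid\varphi\wedge\varphi\mid\neg\varphi\mid\varepsilon<\varepsilon,$$

$$\varepsilon::=\mathbb P(\bigcirc\varphi)\mid\mathbb P(\varphi\,\mathcal U\,\varphi)\mid\mathbb P(\varphi\,\mathcal U^{[k_1,k_2]}\varphi)\mid r\mid\varepsilon+\varepsilon\mid\varepsilon-\varepsilon\mid\varepsilon\cdot\varepsilon\qquad(r\in\mathbb Q).$$

Scheduler variables range over all schedulers, and state variables range over $S$. Each state variable $\hat s(\hat\sigma)$ starts its own copy of $\mathcal M^\sigma$ in the chosen state. The quantifier-free part is evaluated in the synchronous product of these independent copies, where $a_{\hat s}$ says that the copy of $\hat s$ is currently labeled $a$.

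We use the usual abbreviations, including $\Diamond\varphi=\mathtt{true}\,\mathcal U\,\varphi$ and $\mathbb P(\Box\varphi)=1-\mathbb P(\Diamond\neg\varphi)$. We write $\Diamond^{=\ell}\varphi$ for $\mathtt{true}\,\mathcal U^{[\ell,\ell]}\varphi$, which says that $\varphi$ holds after exactly $\ell$ steps. Note that $\mathbb P(\Box\varphi)=1$ holds iff $\varphi$ holds in all reachable product states.

A *lumping* between DTMCs is a label-preserving map $\pi$ such that the probability of moving from $v$ into $\pi^{-1}(u)$ equals that of moving from $\pi(v)$ to $u$. It maps the path measure from $v$ to the path measure from $\pi(v)$, as one checks on cylinder sets. By induction, it preserves the values of all quantifier-free formulas and expressions. Products of lumpings are lumpings. Two consequences will be used.

- Mapping a history to its current mode and state is a lumping. Hence our semantics agrees with that of [1], which uses mode–state pairs.
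- Projecting away copies that a formula does not mention preserves its value. Hence Boolean combinations of state-quantified formulas can be put into prenex form, and we use them freely.

Let $\mathrm{Th}(\mathcal M)$ be the set of formulas true in $\mathcal M$. Let $\mathsf E_k$ be the set of formulas whose scheduler prefix has the form $\exists^*\forall^*\exists^*\cdots$ with $k$ blocks, and define $\mathsf A_k$ dually. Negation exchanges $\mathsf E_k$ and $\mathsf A_k$.

### 2.3 The analytical hierarchy

A set is $\Sigma^1_k$ if it is definable in second-order arithmetic by $k$ alternating blocks of second-order quantifiers, the first existential, followed by an arithmetical formula. The true sentences of this shape themselves form a $\Sigma^1_k$ set. The class $\Pi^1_k$ is dual, and $\Sigma^0_1$ is the class of recursively enumerable sets [19]. Completeness and equivalence refer to many-one reductions.

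## 3 A Dichotomy for MDPs

### 3.1 Late choices

Let $W$ be the set of states that lie on a cycle or are reachable from one. The set $W$ is closed under successors, and every history of length at least $|S|$ ends in $W$.

**Definition 3.** An MDP is *settled* if there is an equivalence $\sim$ on $W$ such that $s\sim s'$ implies $L(s)=L(s')$ and

$$\mathbf P(s,\alpha,C)=\mathbf P(s',\alpha',C)$$

for all $\alpha\in\mathit{Act}(s)$, all $\alpha'\in\mathit{Act}(s')$ and all classes $C$ of $\sim$. Otherwise the MDP has a *late choice*. ∎

The condition includes the case $s=s'$. It says that $\sim$ is a probabilistic bisimulation [15] on $W$ whose quotient is a Markov chain.

### 3.2 The complexity of a fixed MDP

**Theorem 1.**

(a) *Whether an MDP has a late choice is decidable in polynomial time.*

(b) *There is an algorithm that, given a settled MDP and a HyperPCTL formula, decides whether the MDP satisfies the formula.*

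(c) *Let $\mathcal M$ be any MDP with a late choice. For every $k\ge1$, the set $\mathrm{Th}(\mathcal M)\cap\mathsf E_k$ is $\Sigma^1_k$-complete and $\mathrm{Th}(\mathcal M)\cap\mathsf A_k$ is $\Pi^1_k$-complete. Hardness holds for a family of formulas that have exactly $k$ scheduler quantifiers and differ only in one rational parameter. The set $\mathrm{Th}(\mathcal M)$ is equivalent to truth in second-order arithmetic.*

In a settled MDP, only the first $|S|$ decisions along a path matter. A scheduler then amounts to finitely many real numbers, which leads to (b).

With a late choice, a scheduler can set a definable one-step probability to any value in an interval, at arbitrarily late times. We regard these values as an infinite sequence of reals. To constrain the sequence, a formula must read several entries at once. There are two obstacles: the labels may not identify the state in which the choice is made, and a formula sees future probabilities only through averages over all branches. We arrange that the probability takes one of finitely many known values on all irrelevant branches. The formula can then recognize these branches and subtract their contribution exactly.

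## 4 Applications of the Dichotomy

*Distinct labels.* Suppose that different states have different labels. Then $\sim$ must be equality. So model checking is undecidable exactly when some state in $W$ has two actions with different successor distributions.

*Bounded programs.* Suppose that every state on a cycle is absorbing under all its actions, as in a model of a program with bounded running time. Then the MDP is settled, so all formulas are decidable without any restriction on the schedulers.

*A single decision.* Consider a state that loops with probability $1/2$ and otherwise moves to a state offering a choice between two differently labeled absorbing states. Each path contains at most one decision, and no decision lies on a cycle. Still, this MDP has a late choice, and Theorem 1(c) applies.

*Classes of models.* Model checking restricted to a class of MDPs is decidable iff every member is settled. The settled MDPs therefore form the largest class on which the whole logic can be checked.

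*The smallest hard model.* An MDP with one state is settled, whereas $\mathcal M_2$ has a late choice. For $\mathcal M_2$, much simpler formulas than those of Theorem 1 already give hardness.

**Theorem 2.** *It is $\Sigma^1_1$-complete to decide whether $\mathcal M_2$ satisfies a given formula of the form*

$$\exists\hat\sigma_0\dots\exists\hat\sigma_5.\ \exists\hat s_1(\hat\sigma_{j_1})\dots\exists\hat s_m(\hat\sigma_{j_m}).\ \ \bigwedge_{i=1}^m\neg a_{\hat s_i}\ \wedge\ \sum_l q_l\cdot\mathbb P(\Diamond\psi_l)\ge1,$$

*where the $q_l$ are rational and the $\psi_l$ are Boolean combinations of $a_{\hat s_1},\dots,a_{\hat s_m}$.*

The first conjunct only places all copies in $s_0$. The proof expands a nonnegative polynomial into a linear combination of probabilities over independent copies. A similar linearization is used by Hatami and Norine [12] for graph homomorphism densities.

## 5 HyperPCTL Model Checking for Finite-Memory Schedulers

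Restricting the quantifiers to memoryless non-probabilistic schedulers makes model checking decidable [1]. The milder restriction to finite memory does not make the whole logic decidable on any additional MDP. Let $\mathrm{Th}^{\mathrm{fm}}(\mathcal M)$ be the set of formulas true in $\mathcal M$ when scheduler variables range over finite-memory schedulers.

**Theorem 3.** *If $\mathcal M$ is settled, then $\mathrm{Th}^{\mathrm{fm}}(\mathcal M)=\mathrm{Th}(\mathcal M)$. If $\mathcal M$ has a late choice, then:*

- *$\mathrm{Th}^{\mathrm{fm}}(\mathcal M)\cap\mathsf E_1$ is $\Sigma^0_1$-complete;*
- *$\mathrm{Th}^{\mathrm{fm}}(\mathcal M)\cap\mathsf E_k$ is $\Sigma^1_{k-1}$-complete for every $k\ge2$;*
- *the dual statements hold for $\mathsf A_k$;*
- *$\mathrm{Th}^{\mathrm{fm}}(\mathcal M)$ is equivalent to truth in second-order arithmetic.*

The high complexity survives because a finite-memory scheduler can use an arbitrary real as a probability. Only the innermost quantifier block loses power.

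## 6 Conclusion and Future Work

We have classified all finite MDPs with rational probabilities by the difficulty of HyperPCTL model checking. Each is either decidable or as hard as second-order arithmetic, and a bisimulation test tells which.

Our lower bounds use randomizing schedulers and arithmetic on probabilities, both of which belong to the logic of [1]. We leave open the classification for non-probabilistic schedulers with memory, and for formulas that compare single probabilities only with constants. The exact complexity on settled MDPs also remains to be determined.

## Appendix A. Proof of Theorem 1

Throughout, $N=|S|$.

### A.1 Detecting a late choice

We use partition refinement. Let $\mathcal C_0$ partition $W$ by labels. Given $\mathcal C_i$, proceed as follows.

1. If there are $t\in W$, actions $\alpha,\beta\in\mathit{Act}(t)$ and a block $C\in\mathcal C_i$ with $\mathbf P(t,\alpha,C)\ne\mathbf P(t,\beta,C)$, report a late choice.
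2. Otherwise write $\mathbf P(s,B)$ for the action-independent probability of moving from $s\in W$ into $B\in\mathcal C_i$. Split each block according to the vector $(\mathbf P(s,B))_{B\in\mathcal C_i}$ to obtain $\mathcal C_{i+1}$. If nothing is split, report that the MDP is settled.

The procedure stops within $N$ rounds. If it reports "settled", the last partition satisfies Definition 3. Conversely, suppose that $\sim$ satisfies Definition 3. By induction, each block of each $\mathcal C_i$ is a union of $\sim$-classes, so step 1 never applies. This proves (a). The procedure also gives the following lemma.

**Lemma 1.** *If $\mathcal M$ has a late choice, there are $t\in W$, $C\subseteq W$ and a quantifier-free formula $\chi$ in one state variable such that:*

- *$\mathbf P(t,\alpha,C)$ is not the same for all $\alpha\in\mathit{Act}(t)$;*
- *under every scheduler, a history $h$ ending in $W$ satisfies $\chi$ iff $\mathit{last}(h)\in C$.*

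*Proof.* We construct a formula $\chi_B$ with the second property for every block $B$ that the procedure produces. Blocks of $\mathcal C_0$ are described by their labels. If $B'\in\mathcal C_{i+1}$ is contained in $B\in\mathcal C_i$, pick $s\in B'$ and put

$$\chi_{B'}=\chi_B\wedge\bigwedge_{A\in\mathcal C_i}\mathbb P(\bigcirc\chi_A)=\mathbf P(s,A).$$

This is correct under every scheduler, because $W$ is closed under successors and step 1 did not apply to $\mathcal C_i$. Take $t$ and $C$ from the final round. ∎

### A.2 Settled MDPs

We reduce to the first-order theory of the reals, as is done for memoryless PCTL synthesis in [14]. Let $\sim$ be the equivalence computed above. Put $\pi(h)=h$ if $|h|<N$, and let $\pi(h)$ be the $\sim$-class of $\mathit{last}(h)$ otherwise.

By Definition 3, $\pi$ is a lumping from $\mathcal M^\sigma$ to a finite DTMC whose state set does not depend on $\sigma$. Its transition probabilities are rational affine functions of the finitely many numbers

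$$x_{h,\alpha}=\sigma(h)(\alpha)\qquad(|h|<N).$$

Every choice of distributions $(x_{h,\alpha})_\alpha$ is realized by a finite-memory scheduler. So each scheduler quantifier can be replaced by quantifiers over such a tuple of reals.

Consider the finite product of these DTMCs. By induction, the truth of each subformula and the value of each expression at each product state are effectively first-order definable from the $x_{h,\alpha}$ in $(\mathbb R,+,\cdot,<)$. Boolean and arithmetic operations are immediate. Next and bounded until are finite sums over paths. The values of $\mathbb P(\varphi_1\,\mathcal U\,\varphi_2)$ form the least nonnegative solution of the following system [4, Ch. 10], where $P$ is the transition matrix of the product:

$$y_u=\begin{cases}1&\text{if }u\models\varphi_2,\\0&\text{if }u\models\neg\varphi_1\wedge\neg\varphi_2,\\\sum_{u'}P(u,u')\,y_{u'}&\text{otherwise.}\end{cases}$$

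Being the least nonnegative solution is a first-order condition. State quantifiers become finite conjunctions and disjunctions. The resulting sentence is decidable by Tarski's theorem [20]. This proves (b).

### A.3 Upper bounds

Code a scheduler $\sigma$ by the set of triples $(h,\alpha,r)$ with $r\in\mathbb Q$ and $r<\sigma(h)(\alpha)$. Being such a code is an arithmetical property.

By induction, both the truth of a subformula at a tuple of histories and the relation "$r$ is below the value of $\varepsilon$ at this tuple" are effectively arithmetical in the codes. Indeed, next and bounded until are finite sums of finite products, and unbounded until is the supremum of its bounded versions.

State quantifiers are finite, and each scheduler quantifier becomes a set quantifier of the same type, relativized to codes. This gives all upper bounds in (c). The translation is also effective in $\mathcal M$.

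### A.4 Machines and sequences of reals

Fix $k\ge1$, and let $Q_1,\dots,Q_k$ be alternating quantifiers with $Q_k=\exists$. We use Kleene's normal form [19, Ch. 16]. Every $\Sigma^1_k$ set for odd $k$, and every $\Pi^1_k$ set for even $k$, is the set of all $e\in\mathbb N$ with

$$Q_1f_1\dots Q_kf_k\ \forall n\ R(e,n,f_1,\dots,f_k).\tag{1}$$

Here the $f_i$ range over $\mathbb N^{\mathbb N}$, and $R$ is decided by an oracle machine that always halts. Moreover, each sentence of second-order arithmetic can effectively be put into this form for some $k$.

Each $r\in[0,1)$ has a unique binary expansion with infinitely many zeros. Writing it as $1^{f(0)}0\,1^{f(1)}0\cdots$ identifies $[0,1)$ with $\mathbb N^{\mathbb N}$.

A *stream machine* is a deterministic counter machine with $k$ additional registers holding reals in $[0,1)$. Each location carries one instruction: a jump, an increment, a test-and-decrement, or a *read*. Reading a register $r$ branches on whether $r<1/2$, and replaces $r$ by $2r$ or $2r-1$ accordingly. On input $(e,r_1,\dots,r_k)$, the first counter holds $e$, the other counters hold $0$, and the registers hold the $r_i$. The machine *accepts* if it visits a distinguished location $\mathit{ok}$ infinitely often.

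Counter machines simulate Turing machines [16]. By storing the bits read so far, a stream machine can also answer each oracle query after finitely many reads. Hence there is a machine that tests $R$ for $n=0,1,\dots$, passes through $\mathit{ok}$ after each success, and loops outside $\mathit{ok}$ after a failure. For this machine, (1) is equivalent to

$$Q_1r_1\dots Q_kr_k\in[0,1):\ \text{the machine accepts }(e,r_1,\dots,r_k).\tag{2}$$

The next lemma is a variant of the standard simulation of machines by piecewise affine maps [13]. Write $\bar r=(r_1,\dots,r_{k-1})$.

**Lemma 2.** *From a stream machine one can compute a number $w$ and Boolean combinations $I$, $T$ of rational linear inequalities with the following property. Call a sequence $z=z_1z_2\ldots\in[0,1)^\omega$* good *for $(e,\bar r)$ if*

$$I(2^{-e},\bar r,z_1,\dots,z_w)\quad\text{and}\quad T(z_{n+1},\dots,z_{n+w})\text{ for all }n\ge0.$$

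*For $\bar r\in[0,1)^{k-1}$, a good sequence exists iff the machine accepts $(e,\bar r,r_k)$ for some $r_k\in[0,1)$. If such an accepting run is eventually constant, there is an ultimately periodic good sequence.*

*Proof.* Code a configuration by a vector $y\in[0,1]^D$. Location $\ell\ge1$ is coded by $1/\ell$, a counter value $v$ by $2^{-v}$, and a register by its content. One further coordinate holds a timer $\theta$. Let $\mathit{Step}(y,y')$ say that:

- $y,y'\in[0,1]^D$;
- apart from the timer, $y'$ results from $y$ by one instruction;
- $\theta'>0$, and $\theta'=2\theta$ unless the location of $y$ is $\mathit{ok}$.

Incrementing halves a code, decrementing doubles it, and a zero test compares it with $1$. So $\mathit{Step}$ is a Boolean combination of linear inequalities.

A run can be given timer values satisfying $\mathit{Step}$ iff it is accepting. If $\mathit{ok}$ occurs only finitely often, the timer would eventually double forever from a positive value, which is impossible in $[0,1]$. If $\mathit{ok}$ occurs infinitely often, take $\theta=2^{-d}$, where $d\ge0$ is the number of steps until the location is $\mathit{ok}$.

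We write a run $y^0,y^1,\dots$ as the sequence $\frac12,\frac14y^0,\frac12,\frac14y^1,\dots$ Put $w=2D+2$, and let $T$ be

$$z_1=\tfrac12\ \Rightarrow\ \Big(z_{D+2}=\tfrac12\ \wedge\ \mathit{Step}\big(4(z_2,\dots,z_{D+1}),\,4(z_{D+3},\dots,z_w)\big)\Big).$$

Let $I(\rho,\bar r,z_1,\dots,z_w)$ say that $z_1=\frac12$ and that $4(z_2,\dots,z_{D+1})$ has the initial location, first counter code $\rho$, all other counter codes $1$, first $k-1$ registers $\bar r$, and last register in $[0,1)$.

By induction on the blocks, a good sequence codes a run with a timer, so this run is accepting. Conversely, the code of an accepting run is good, since the value $\frac12$ occurs only at the start of a block. If the run is eventually constant, so is the timer chosen above, and the code is ultimately periodic. ∎

### A.5 Mapping

Let $\mathcal M$ have a late choice, and take $t,C,\chi$ from Lemma 1. We now represent sequences of reals by schedulers of $\mathcal M$.

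**Constants.** For $u\in W$, let $\kappa(u)$ be the average of $\mathbf P(u,\alpha,C)$ over $\alpha\in\mathit{Act}(u)$. Let $K=\{\kappa(u)\mid u\in W\}$, a finite set of rationals. Choose rationals $p<q$ with

$$\min_\alpha\mathbf P(t,\alpha,C)<p<q<\max_\alpha\mathbf P(t,\alpha,C)\qquad\text{and}\qquad[p,q]\cap K=\emptyset.$$

For each $x\in[p,q]$ there is a distribution $d_x$ on $\mathit{Act}(t)$ with full support such that $\sum_\alpha d_x(\alpha)\mathbf P(t,\alpha,C)=x$. To obtain it, give a small weight to the uniform distribution, and divide the rest suitably between a minimizing and a maximizing action.

Put $c=N!$. Let $H$ be the set of states from which some history of length exactly $c$ leads to $t$.

**Lemma 3.** *The set $H$ is nonempty, and from each state of $H$ some history of length $c$ leads to $H$.*

*Proof.* Since $t$ is reachable from a cycle, arbitrarily long histories end in $t$. A suffix of length $c$ shows that $H\ne\emptyset$.

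Now take a history of length $c\ge N$ from $u\in H$ to $t$. It contains a cycle of some length $\ell\le N$, and $\ell$ divides $c$. Insert $c/\ell$ further copies of this cycle. The new history has length $2c$, and its state at position $c$ belongs to $H$. ∎

**Expressions.** For one state variable and $j\ge1$, define

$$g=\mathbb P(\bigcirc\chi),\qquad\mathit{mark}=\bigwedge_{\kappa\in K}g\ne\kappa,\qquad m_j=\mathbb P(\Diamond^{=jc}\mathit{mark}),\qquad\mathit{live}=(m_1>0),$$

$$v_j=\mathbb P(\Diamond^{=jc+1}\chi)-\sum_{\kappa\in K}\kappa\cdot\mathbb P\big(\Diamond^{=jc}(g=\kappa)\big).$$

When needed, we indicate the state variable in square brackets. A history is *marked* or *live* if it satisfies the corresponding formula.

Fix any scheduler and a history $h$, and let $h'$ range over the extensions of $h$ by $jc$ steps. Conditioning on $h'$ shows that $\mathbb P(\Diamond^{=jc+1}\chi)$ has the value $\sum_{h'}\Pr(h'\mid h)\,g(h')$ at $h$. The sum subtracted in $v_j$ is exactly the contribution of the unmarked $h'$. Therefore

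$$m_j(h)=\sum_{h'\text{ marked}}\Pr(h'\mid h),\qquad v_j(h)=\sum_{h'\text{ marked}}\Pr(h'\mid h)\,g(h').\tag{3}$$

**Valid schedulers.** Let $\mathit{agree}$ be the formula

$$\big(\mathit{mark}[\hat s]\wedge\mathit{mark}[\hat s']\big)\Rightarrow\big(g[\hat s]=g[\hat s']\ \wedge\ p\le g[\hat s]<q\big).$$

Let $\mathit{Valid}(\hat\sigma)$ be the conjunction of

- (V1) $\exists\hat s(\hat\sigma).\ \mathit{live}[\hat s]$;
- (V2) $\forall\hat s(\hat\sigma).\ \mathbb P\big(\Box(\mathit{live}[\hat s]\Rightarrow\mathbb P(\Diamond^{=c}\mathit{live}[\hat s])>0)\big)=1$;
- (V3) $\forall\hat s(\hat\sigma).\forall\hat s'(\hat\sigma).\ \mathbb P\big(\Diamond^{=c}(\mathbb P(\Box\,\mathit{agree})=1)\big)=1$.

A scheduler is *valid* if it satisfies these formulas. The two copies in (V3) are independent and start in arbitrary states. So (V3) says that any two marked $\sigma$-histories of the same length, at least $c$, have the same value of $g$, and that this value lies in $[p,q)$.

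**Lemma 4.** *Let $\sigma$ be valid. There is a unique sequence $z\in[0,1)^\omega$, called the* signal *of $\sigma$, such that for each $n\ge1$ all marked $\sigma$-histories of length $nc$ have $g=p+(q-p)z_n$. Moreover, let $h$ be a live $\sigma$-history of length $nc$ with $n\ge0$, and let $j\ge1$. Then $h$ extends to a live $\sigma$-history of length $(n+j)c$, we have $m_j(h)>0$, and*

$$\frac{v_j(h)-p\,m_j(h)}{(q-p)\,m_j(h)}=z_{n+j}.\tag{4}$$

*Proof.* By (V2) and induction, a live $\sigma$-history has a live extension of positive probability by any multiple of $c$ steps. A live extension by $(j-1)c$ steps has a marked extension of positive probability by $c$ further steps. Hence $m_j(h)>0$.

Applying this to the state given by (V1) shows that marked $\sigma$-histories exist at every length $nc$ with $n\ge1$. By (V3), they determine $z_n\in[0,1)$. Equation (4) now follows from (3). ∎

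**Lemma 5.** *Every $z\in[0,1)^\omega$ is the signal of a valid scheduler $\sigma_z$ under which all live histories have length divisible by $c$. If $z$ is ultimately periodic, $\sigma_z$ can be chosen finite-memory.*

*Proof.* Call a history *special* if it ends in $t$ and has length $nc$ for some $n\ge1$. At such a history, let $\sigma_z$ use $d_x$ with $x=p+(q-p)z_n$. At all other histories, let it use the uniform distribution. All these distributions have full support, so every history is a $\sigma_z$-history.

A history $h$ with $|h|\ge c$ ends in $W$. By Lemma 1, $g(h)=p+(q-p)z_n\notin K$ if $h$ is special of length $nc$, and $g(h)=\kappa(\mathit{last}(h))\in K$ otherwise. Thus the marked histories of length at least $c$ are exactly the special ones. This gives (V3).

It also follows that a history $h$ of any length is live iff $c$ divides $|h|$ and $\mathit{last}(h)\in H$. Lemma 3 then gives (V1) and (V2), and the signal is $z$.

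The scheduler depends only on the current state and the time. If $z$ is ultimately periodic, the dependence on time is ultimately periodic, so finitely many modes suffice. ∎

**The formula.** Let $Z_j$ denote the formal fraction $(v_j-p\,m_j)/((q-p)\,m_j)$. A linear inequality in such fractions is written in HyperPCTL by multiplying it by the product of their denominators. This preserves its meaning wherever Lemma 4 applies, since the denominators are then positive. Define

$$\begin{aligned}\mathit{Run}_e={}&\exists\hat s_1(\hat\sigma_1)\dots\exists\hat s_k(\hat\sigma_k).\ \bigwedge_{i=1}^k\mathit{live}[\hat s_i]\\&\wedge\ I\big(2^{-e},\ Z_1[\hat s_1],\dots,Z_1[\hat s_{k-1}],\ Z_1[\hat s_k],\dots,Z_w[\hat s_k]\big)\\&\wedge\ \mathbb P\Big(\Box\big(\mathit{live}[\hat s_k]\Rightarrow T(Z_1[\hat s_k],\dots,Z_w[\hat s_k])\big)\Big)=1.\end{aligned}$$

Let $\circ_i$ be $\wedge$ if $Q_i=\exists$, and $\Rightarrow$ if $Q_i=\forall$. Put

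$$\Phi_e=Q_1\hat\sigma_1\dots Q_k\hat\sigma_k.\ \mathit{Valid}(\hat\sigma_1)\circ_1\Big(\mathit{Valid}(\hat\sigma_2)\circ_2\big(\cdots(\mathit{Valid}(\hat\sigma_k)\circ_k\mathit{Run}_e)\big)\Big).$$

We move the state quantifiers to just after the scheduler prefix, as explained in Section 2.2. The resulting formula has exactly $k$ scheduler quantifiers, and it depends on $e$ only through $2^{-e}$.

### A.6 Reduction

Since $\mathit{Valid}(\hat\sigma_i)$ mentions no other scheduler variable, $\Phi_e$ says that $Q_1\sigma_1\dots Q_k\sigma_k.\,\mathit{Run}_e$ holds with all quantifiers restricted to valid schedulers.

Fix valid schedulers $\sigma_1,\dots,\sigma_{k-1}$, and let $r_i$ be the first entry of the signal of $\sigma_i$. We claim that some valid $\sigma_k$ satisfies $\mathit{Run}_e$ iff some sequence is good for $(e,\bar r)$.

- ($\Rightarrow$) Let $z$ be the signal of $\sigma_k$. The witnessing states are live histories of length $0$, so (4) gives $I(2^{-e},\bar r,z_1,\dots,z_w)$. For each $n\ge0$, the $k$-th witness extends to a live $\sigma_k$-history of length $nc$. This history is the last component of a reachable product state. There, (4) gives $T(z_{n+1},\dots,z_{n+w})$. So $z$ is good.
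- ($\Leftarrow$) Let $z$ be good, and take $\sigma_k=\sigma_z$. Choose live initial states by (V1). The conjunct with $I$ holds by (4). By Lemma 5, every live $\sigma_z$-history has length $nc$ for some $n$. At such a history, the conjunct with $T$ requires $T(z_{n+1},\dots,z_{n+w})$, which holds.

By Lemmas 4 and 5, $r_i$ ranges over exactly $[0,1)$ as $\sigma_i$ ranges over the valid schedulers. Together with Lemma 2, the claim shows that $\mathcal M\models\Phi_e$ iff (2) holds.

This proves $\Sigma^1_k$-hardness for $\mathsf E_k$ when $k$ is odd, and $\Pi^1_k$-hardness for $\mathsf A_k$ when $k$ is even. Negating $\Phi_e$ gives the other two cases. The construction is effective in $k$ and $R$, so it also reduces truth in second-order arithmetic to $\mathrm{Th}(\mathcal M)$. With A.3, this proves (c). ∎

## Appendix B. Proof of Theorem 2

Membership in $\Sigma^1_1$ follows from A.3. We prove hardness.

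### B.1 The recurrence problem

A nondeterministic two-counter machine has locations $0,\dots,\Lambda$, where $\Lambda\ge1$, and transitions $(\ell,\mathit{op},j,\ell')$. Such a transition moves from $\ell$ to $\ell'$ and applies $\mathit{op}\in\{\mathit{inc},\mathit{dec},\mathit{zero}\}$ to counter $j\in\{1,2\}$. The operation $\mathit{dec}$ requires a positive counter, and $\mathit{zero}$ requires the value $0$. A test for a nonzero value is a decrement followed by an increment.

A run is *recurring* if it starts in location $0$ with both counters $0$ and visits location $0$ infinitely often. The existence of a recurring run is $\Sigma^1_1$-hard [3].

### B.2 Mapping

**A polynomial for one step.** For $x=(x_0,\dots,x_5)$ with $x_0>0$, put $y_j=2(1-x_j/x_0)$ for $j=1,\dots,4$. Define $y_j'$ from $x'$ in the same way. The coordinates $y_1,y_2$ code counter values $v$ as $1-2^{-v}$. The coordinate $y_3$ codes location $\ell$ as $\ell/\Lambda$, and $y_4$ is auxiliary.

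To a transition $(\ell,\mathit{op},j,\ell')$ we associate these equations:

- $x_0'=x_0/2$;
- $x_5'=x_5/2$ if $\ell=0$, and $x_5'=x_5$ otherwise;
- $y_3=\ell/\Lambda$, $\ y_3'=\ell'/\Lambda$, and $y'_{3-j}=y_{3-j}$;
- for $\mathit{inc}$: $y_j'=(1+y_j)/2$;
- for $\mathit{dec}$: $y_j'=2y_j-1$ and $y_j'=(y_4')^2$;
- for $\mathit{zero}$: $y_j=0$ and $y_j'=0$.

Decrementing the value $0$ would give $y_j'=-1$, which the equation with the square excludes.

Clear the denominators, which are products of powers of $x_0$ and $x_0'$. For each transition, add the squared differences of the two sides of its equations. Let $G(x,x')$ be the product of these sums over all transitions. Then $G$ is a nonnegative polynomial with rational coefficients. For $x_0>0$, it vanishes iff the equations of some transition hold.

**Schedulers as sequences.** Given $\sigma_0,\dots,\sigma_5$, let $\tau_j(n)$ be the probability that a copy started in $s_0$ under $\sigma_j$ is still in $s_0$ after $n$ steps. For $n\ge1$, let $\mu_j(n)=\tau_j(n-1)-\tau_j(n)$ be the probability that it leaves at step $n$. Every positive nonincreasing sequence with $\tau_j(0)=1$ arises in this way: at step $n$, choose $\alpha$ with probability $1-\tau_j(n)/\tau_j(n-1)$. Define

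$$E=\sum_{n\ge1}\Big(\sum_{j=0}^5\mu_j(n)\Big)\cdot G\big(\tau(n)+\mu(n),\,\tau(n)\big).$$

All summands are nonnegative. Hence $E=0$ iff $G(\tau(n-1),\tau(n))=0$ for every $n$ with $\tau(n)\ne\tau(n-1)$.

**Linearization.** Expand the summand of $E$ as a polynomial in $\mu(n)$ and $\tau(n)$. Each monomial contains a factor $\mu_j(n)$, so its sum over $n$ converges. Thus $E$ is a finite rational linear combination of sums

$$\sum_{n\ge1}\ \prod_{i\in A}\mu_{j_i}(n)\prod_{i\in B}\tau_{j_i}(n),\tag{5}$$

where $A$ and $B$ are disjoint finite index sets and $A\neq\emptyset$.

For each $i\in A\cup B$, introduce a fresh state variable $\hat s_i(\hat\sigma_{j_i})$, started in $s_0$. By independence, (5) is the probability that all copies in $A$ leave $s_0$ at the same step, while all copies in $B$ leave later or never. Put

$$\psi=\Big(\bigvee_{i\in A}a_{\hat s_i}\Big)\wedge\bigwedge_{i\in B}\neg a_{\hat s_i},\qquad\psi'=\psi\wedge\bigvee_{i\in A}\neg a_{\hat s_i}.$$

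The event $\Diamond\psi$ says that some copy in $A$ leaves strictly before all copies in $B$. The event $\Diamond\psi'$ says in addition that the copies in $A$ do not all leave together. So (5) equals $\mathbb P(\Diamond\psi)-\mathbb P(\Diamond\psi')$.

**The formula.** Take one more variable $\hat s(\hat\sigma_5)$, also started in $s_0$. After linearization, the inequality

$$\mathbb P(\Diamond a_{\hat s})-E\ge1\tag{6}$$

has the form required by the theorem. It holds iff $E=0$ and $\tau_5(n)\to0$.

### B.3 Reduction

We show that some schedulers satisfy (6) iff the machine has a recurring run.

- ($\Rightarrow$) The vector $\tau(0)=(1,\dots,1)$ codes the initial configuration. Delete consecutive repetitions from $\tau(0),\tau(1),\dots$ Since $E=0$, each remaining step is a zero of $G$. By induction, the coordinate $x_0$ stays positive and the remaining vectors code a run. The coordinate $x_5$ changes only on transitions from location $0$, where it is halved. As $\tau_5(n)\to0$, there are infinitely many such transitions.
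- ($\Leftarrow$) Let $y_1(n),y_2(n),y_3(n)$ code the configuration after $n$ steps of a recurring run. Put $y_4(n)=\sqrt{y_j(n)}$ if step $n$ decrements counter $j$, and $y_4(n)=0$ otherwise. All these numbers lie in $[0,1]$ and vanish for $n=0$. Put $\tau_0(n)=2^{-n}$ and $\tau_j(n)=2^{-n}(1-y_j(n)/2)$ for $j=1,\dots,4$. These sequences start at $1$ and are positive. They are nonincreasing because $\tau_j(n+1)\le2^{-n-1}\le\tau_j(n)$. Let $\tau_5$ start at $1$, halve on each transition from location $0$, and stay unchanged otherwise. Schedulers realizing these six sequences give $E=0$ and $\tau_5(n)\to0$. ∎

## Appendix C. Proof of Theorem 3

For a settled MDP, every tuple of parameters in A.2 is realized by a finite-memory scheduler. Both semantics therefore lead to the same sentence over the reals. Now let $\mathcal M$ have a late choice.

### C.1 Upper bounds

A finite-memory scheduler consists of a finite *skeleton* (the modes, initial modes and mode updates) and a finite tuple of real action probabilities. Once skeletons are fixed for all scheduler variables, the product of the DTMCs on mode–state pairs is finite. As in A.2, the part of the formula after the scheduler prefix is then a first-order condition on the action probabilities, computable from the skeletons.

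Treat the innermost scheduler block as quantification over skeletons, followed by quantification over their probabilities. Eliminate these real quantifiers effectively [20]. What remains of the block is a number quantifier, followed by a quantifier-free polynomial condition on the probabilities of the outer schedulers. This is arithmetical in codes for the outer schedulers.

Only $k-1$ blocks of set quantifiers remain, which gives the upper bounds for $k\ge2$ and for the whole logic. For $k=1$ there are no outer schedulers, so the condition after the number quantifier is decidable. This gives $\Sigma^0_1$ for $\mathsf E_1$ and $\Pi^0_1$ for $\mathsf A_1$.

### C.2 Reduction

Let $Q_1,\dots,Q_k$ again be alternating with $Q_k=\exists$. Consider the dual normal form

$$Q_1f_1\dots Q_{k-1}f_{k-1}\ \exists n\ R(e,n,f_1,\dots,f_{k-1}).\tag{7}$$

It defines all $\Sigma^0_1$ sets for $k=1$, all $\Pi^1_{k-1}$ sets for even $k$, and all $\Sigma^1_{k-1}$ sets for odd $k\ge3$. Each sentence of second-order arithmetic can effectively be put into this form for some $k$ [19].

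Take a stream machine that ignores its last register and searches for an $n$ satisfying $R$. On success it enters $\mathit{ok}$, which jumps to itself forever. For this machine, (2) is equivalent to (7), and every accepting run is eventually constant. Build $\Phi_e$ from this machine as in A.5.

The argument of A.6 remains valid for finite-memory schedulers, for three reasons.

- The direction ($\Rightarrow$) holds for every valid scheduler.
- In the direction ($\Leftarrow$), Lemma 2 provides an ultimately periodic good sequence, and Lemma 5 realizes it with finite memory.
- Each $r_i\in[0,1)$ is the first entry of a constant signal, which Lemma 5 also realizes with finite memory.

Hence $\Phi_e\in\mathrm{Th}^{\mathrm{fm}}(\mathcal M)$ iff (7) holds. Negation gives the dual cases, and effectiveness in $k$ and $R$ gives the reduction from second-order arithmetic. ∎
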